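# THE MONTE CARLO RATE FOR PARTICLE FILTERING WITH SYSTEMATIC RESAMPLING UNDER NON-DEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Hu, Schön and Ljung for unbounded functions assumes multinomial resampling. Implemented filters commonly use systematic resampling, which can be inconsistent if the particles are badly ordered. We show that the order produced by the filter itself gives the Monte Carlo rate, with no logarithmic loss. The time is fixed, the likelihoods are bounded, and a non-degeneracy condition is imposed, which holds whenever the process noise has a positive density. The $p$th moment of the error, $p>2$, is then $O(N^{-p/2})$ for every function with a prior moment of order greater than $p$. If the product of the function and the likelihood is bounded, the error satisfies an inequality of Hoeffding type. The particles are neither sorted nor shuffled, and the weights may vanish or be discrete.

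**Keywords:** Nonlinear filtering, particle filter, systematic resampling, convergence rate, unbounded functions

## 1. INTRODUCTION

Let a state $x_t\in\mathbb R^{n_x}$ and an output $y_t$ be generated by

$$x_{t+1}=f(x_t,t)+v_t,\qquad y_t=h(x_t,t)+e_t. \tag{1}$$

The initial state and the noises are independent, and the noises have densities $p_v(\cdot,t)$ and $p_e(\cdot,t)$. For a real function $\phi$, typically an unbounded one such as a coordinate of the state, we wish to compute

$$\hat\phi_t=\mathrm E(\phi(x_t)\mid y_{1:t}). \tag{2}$$

A particle filter (Gordon *et al.* 1993) approximates (2) by a weighted average $\hat\phi_t^N$ over $N$ simulated states.

Write $g_s(x)=p_e(y_s-h(x,s),s)$ for the likelihood. Bounded functions $\phi$ are covered by a classical theory (Del Moral 2004). Hu *et al.* (2007) treated the state estimate itself. Assuming $\sup_x|x|^4g_s(x)<\infty$, and adding a safeguard against small weights, they showed that the error has fourth moment $O(N^{-2})$ and tends to zero almost surely. Later work covers other moments (Hu *et al.* 2011) and unbounded weights (Mbalawata and Särkkä 2014, 2016). These results use multinomial resampling, in which the new particles are drawn independently given the old ones.

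A common choice in practice is instead *systematic resampling* (Carpenter *et al.* 1999, Hol *et al.* 2006), where one random number determines the whole new population. For some orderings of the particles its variance does not tend to zero (Douc *et al.* 2005). Gerber *et al.* (2019) gave a counterexample to almost sure convergence, and proved consistency when the particles are first sorted along a Hilbert curve.

Less is known about the unsorted algorithm. Gentil and Rémillard (2008) related its convergence to properties of certain Markov chains, and Künsch (2013) noted the absence of a general proof. For the related stratified scheme, Flenghi and Jourdain (2023) proved a central limit theorem for one step applied to independent particles, when the law of the weights has an absolutely continuous component. We know of no published moment bound of Monte Carlo order for the unsorted systematic filter over an arbitrary number of steps.

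This paper proves such bounds, for unbounded functions and at a fixed time, when the likelihoods are bounded and satisfy the non-degeneracy condition H2 of Section 3.

Throughout, $K_s$ is the transition kernel from $x_{s-1}$ to $x_s$, and $\mu_s$ is the prior law of $x_s$. The predictive laws $\eta_s$ and filtering laws $\pi_s$ are given by $\eta_1=\mu_1$ and

$$z_s=\eta_s(g_s),\qquad \pi_s(F)=\eta_s(g_sF)/z_s,\qquad \eta_{s+1}=\pi_sK_{s+1}. \tag{3}$$

Thus $\hat\phi_t=\pi_t(\phi)$.

## 2. A PARTICLE FILTER WITH SYSTEMATIC RESAMPLING

Systematic resampling lays the weights end to end on an interval of length $N$, shifts the interval at random, and makes one copy of a particle for each integer that falls in its piece.

**Algorithm 1.**

1. Draw $x_0^1,\dots,x_0^N$ independently from the law of $x_0$, and set $s=1$.
2. Propagate the particles independently: $\tilde x_s^i\sim K_s(x_{s-1}^i,\cdot)$.
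3. Form the weights $\tilde q_s^i=g_s(\tilde x_s^i)/\sum_jg_s(\tilde x_s^j)$. If all likelihoods vanish, take $\tilde q_s^i=1/N$.
4. Draw one $U_s$ uniformly from $[0,1)$, and put $S^i=U_s+N\sum_{j\le i}\tilde q_s^j$ for $0\le i\le N$. Make $\lfloor S^i\rfloor-\lfloor S^{i-1}\rfloor$ copies of $\tilde x_s^i$. List the copies as $x_s^1,\dots,x_s^N$, in increasing order of $i$.
5. Increase $s$ by one and return to step 2.

The estimate is

$$\hat\phi_t^N=\sum_{i=1}^N\tilde q_t^i\,\phi(\tilde x_t^i). \tag{4}$$

The *safeguard* of Hu *et al.* (2007) repeats step 2 until $\sum_ig_s(\tilde x_s^i)\ge\gamma_s$, for fixed thresholds $\gamma_s>0$. If this never happens, we define the estimate to be zero. The safeguard is used only in part (d) of the theorem below.

## 3. THE MAIN RESULT

The time $t$ and the record $y_{1:t}$ are fixed, and $\mathrm P$ and $\mathrm E$ now refer to the randomness of the algorithm. We use two conditions.

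**H1.** For $s\le t$, the function $g_s$ is bounded and $z_s>0$.

**H2.** For $2\le s\le t-1$, either $g_s$ is constant $\eta_s$-almost everywhere, or

$$\pi_{s-1}\big(K_sg_s^2-(K_sg_s)^2\big)>0. \tag{5}$$

**Theorem 1.** Assume H1 and H2, and let $\hat\phi_t^N$ be computed by Algorithm 1. The following hold with positive constants $C,c$ that do not depend on $N$ or $\varepsilon$.

(a) If $g_t\phi$ is bounded, then

$$\mathrm P\big(|\hat\phi_t^N-\hat\phi_t|>\varepsilon\big)\le Ce^{-cN\varepsilon^2},\qquad 0<\varepsilon\le1. \tag{6}$$

(b) If $\mu_t(|g_t\phi|^p)<\infty$ for some $p>2$, then $\hat\phi_t^N\to\hat\phi_t$ with probability one, however the runs for different $N$ are coupled. Moreover, for each $N$ there is an event $G$ with $\mathrm P(G^c)\le Ce^{-cN}$ and

$$\mathrm E\big(|\hat\phi_t^N-\hat\phi_t|^p1_G\big)\le CN^{-p/2}. \tag{7}$$

(c) If $\mu_t(|\phi|^q)<\infty$ and $2<p<q$, then

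$$\mathrm E|\hat\phi_t^N-\hat\phi_t|^p\le CN^{-p/2}. \tag{8}$$

(d) If $g_t\phi$ is bounded and the safeguard is used, then (8) holds for every $p>2$ and all large $N$, without any prior moments.

PROOF. See Appendix A.

*Remark 1.* The product $z_1\cdots z_t$ is the density of the record. Hence H1 holds for almost all records if $p_e$ is bounded.

Condition (5) says that the weight of a particle is not already determined by its parent. If $p_v>0$ almost everywhere, H2 holds for all $f$, $h$ and $p_e$. Indeed, every $K_s(x,\cdot)$ is then equivalent to Lebesgue measure, so failure of (5) makes $g_s$ constant almost everywhere. H2 also holds for any density $p_v$ if $z_s>0$ and each level set $\{g_s=a\}$, $a>0$, is Lebesgue null.

*Remark 2.* The proof of Hu *et al.* (2007) also uses bounded likelihoods. Their condition then makes $g_t\phi$ bounded for each coordinate function $\phi$, so (a), (b) and (d) apply.

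With multinomial resampling, Theorem 1 holds without H2, and so contains their theorem. That case is standard and is recorded at the end of the appendix only for completeness.

The order in (8) cannot be improved, since constant likelihoods reduce Algorithm 1 to independent sampling.

**Corollary 1.** Let $p_e$ be bounded, let $p_v$ be positive almost everywhere, and let $x_t$ have a prior moment of order $q>2$. For almost all records and all $2<p<q$, the estimate $\hat x_t^N$ of $\hat x_t=\mathrm E(x_t\mid y_{1:t})$ satisfies

$$\mathrm E|\hat x_t^N-\hat x_t|^p=O(N^{-p/2}),\qquad \hat x_t^N\to\hat x_t\quad\text{with probability one}.$$

This remains true if resampling takes place only at times chosen from the history of the particles, for example by an effective sample size rule, with the weights multiplied together in between.

## 4. ILLUSTRATION

The examples here are analytical. The system simulated by Hu *et al.* (2007) is

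$$x_{t+1}=\frac{x_t}{2}+\frac{25x_t}{1+x_t^2}+8\cos(1.2t)+v_t,\qquad y_t=\frac{x_t^2}{20}+e_t,$$

with Gaussian noises and initial state. H1 and H2 hold for every record, $xg_t(x)$ is bounded, and all prior moments are finite. The state estimate therefore satisfies (6), and (8) for all $p>2$, without the safeguard.

Next take a linear Gaussian system with nonsingular noise, in which only one of several coordinates is measured. The likelihood does not decay in the other directions, so $\sup_x|x|^4g_t(x)=\infty$. Corollary 1 still applies for every $p>2$. It also applies if the measurement noise is uniform, so that the weights take only two values.

Finally, random weights alone do not protect against a bad order. Let $N$ be even, let the unnormalized weights be independent and uniform on $\{1/2,3/2\}$, and let the test function equal $(-1)^i$ at particle $i$. With probability at least $(2N)^{-1/2}$ the weights sum to $N$. They are then rounded alternately up and down, and resampling changes the average by $1/2$. The fourth moment of this change is at least $(2N)^{-1/2}/16$. A proof of Theorem 1 must therefore use the way in which the order arose.

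## 5. CONCLUDING COMMENTS

Under H1 and H2, systematic resampling gives the same order of accuracy as multinomial resampling, also for unbounded functions with the stated moments. Hu *et al.* (2007) asked whether their safeguard is needed. Under these conditions it is not needed for almost sure convergence, nor for the $p$th moment bound when $\phi$ has a prior moment of higher order.

The constants depend on $t$ and on the record, and nothing is claimed uniformly in time. If H2 fails, Lemma 3 below gives (6) only with an extra power of $N$ in front. Whether that factor can then be removed is left open.

## Appendix A. PROOF OF THEOREM 1

The proof has two parts. When the normalizing constants are frozen, the resampling error is a difference of two martingales, which traverse the genealogical tree in opposite directions. A union bound over the possible constants then costs a power of $N$. This power is removed by repeating the resampling step about $\log N$ times, with nearly orthogonal errors, and taking a root.

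The first device is in the spirit of the forward–backward decomposition of Lyons and Zheng (1988). The second resembles the Halász–Montgomery method for large values (Montgomery 1971). Fractional parts of cumulative weights are also central in Flenghi and Jourdain (2023).

### A.1 Notation and a general result

Only the Markov property of (1) is needed, so the state spaces may be Borel spaces that vary with time. Since the particles $\tilde x_1^i$ are independent with law $\mu_1$, we put $K_1(\cdot,dx)=\mu_1(dx)$. We rescale so that $0\le g_s\le1$. Then $\eta_s\le\mu_s/(z_1\cdots z_{s-1})$.

A *node* of generation $k$ is a word $v=(v_1,\dots,v_k)$ of positive integers, and $v^*$ is its parent. Each generation is ordered lexicographically. Attach a state $X_v$ to every node so that, given the earlier generations, the states of generation $k$ are independent with laws $K_k(X_{v^*},\cdot)$. The $U_s$ are independent of all states.

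Algorithm 1 is realized on this tree as follows. Start with $V_1=\{1,\dots,N\}$. If step 4 gives $n_v$ copies to $v\in V_s$, put $(v,1),\dots,(v,n_v)$ in $V_{s+1}$. The nodes in these sets are called *alive*.

For an interval $I\subset\{1,\dots,N\}$, let $V_s(I)=\{v\in V_s:v_1\in I\}$, and define

$$\Sigma_s(F,I)=\sum_{v\in V_s(I)}F(X_v),\qquad R_s(F,I)=\sum_{v\in V_s(I)}\big(n_v-\hat\lambda_sg_s(X_v)\big)F(X_v).$$

We omit $I$ when it is the whole set. Here $\hat\lambda_s=N/\Sigma_s(g_s)\in[1,\infty]$. Put

$$\Lambda=2/\min_{s\le t}z_s,\qquad G_s=\{\hat\lambda_1,\dots,\hat\lambda_s\le\Lambda\},$$

with $G_0$ the sure event. The resampling error $R_s$ is used only on $G_s$.

Let $m=\lceil\Lambda\rceil$. *Family* $i$ consists of the nodes of generations $1,\dots,t$ with $v_1=i$ and all other entries at most $m$. It has at most $d=tm^t$ nodes, and the families are independent and identically distributed. On $G_{s-1}$, all alive nodes up to generation $s$ belong to families $1,\dots,N$.

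Fix $\delta\in(0,1/4]$, let $1\le b\le N^{1/2-\delta}$, and set

$$\mathcal F_s=\{F:\ |F|\le b,\ \mu_s(F^2)\le1\}.$$

A random variable $Z$ has a *Gaussian tail* if

$$\mathrm P(|Z|>\xi\sqrt N)\le Ce^{-c\xi^2}\qquad\text{for }0\le\xi\le\sqrt N/b. \tag{A.1}$$

It has a *weak Gaussian tail* if this holds with $CN^C$ in place of $C$. The constants may change between lines and depend on the model, the record, $t$ and $\delta$, but not on $N$, $b$, $F$ or $\xi$. Both properties are preserved by sums of a fixed number of terms and by bounded factors.

**Proposition 1.** Assume H1 and H2. Then $\mathrm P(G_t^c)\le Ce^{-cN}$. If $s\le t$, $F\in\mathcal F_s$ and $\eta_s(F)=0$, then $\Sigma_s(F)1_{G_{s-1}}$ has a Gaussian tail.

We use three standard inequalities. For the last two, see Petrov (1995).

* *Freedman (1975).* Let a martingale start at zero and have increments bounded in absolute value by $B$, final value $M$ and total conditional variance $V$. Then
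$$\mathrm P(|M|>\ell,\ V\le\bar Q)\le2\exp\big(-\ell^2/(2\bar Q+2B\ell/3)\big).$$
* *Marcinkiewicz–Zygmund.* For $p\ge2$ and independent, identically distributed $Z_i$,
$$\mathrm E\Big|\sum_{i\le N}(Z_i-\mathrm EZ_i)\Big|^p\le C_pN^{p/2}\mathrm E|Z_1|^p.$$
* *Berry–Esseen.* A sum $Z$ of $n$ independent centred variables, each bounded by one and of variance at least $\kappa>0$, satisfies $\mathrm P(|Z|\le\ell)\le C_\kappa(1+\ell)/\sqrt n$.

**Proof of Theorem 1 from Proposition 1.** In this proof the constants may also depend on $\phi$, the exponents and the thresholds. Put $F=g_t(\phi-\hat\phi_t)$, so that $\eta_t(F)=0$. On $G=G_t$,

$$|\hat\phi_t^N-\hat\phi_t|\le\Lambda|\Sigma_t(F)|/N. \tag{A.2}$$

(a) Apply Proposition 1 with $b=1$ to $F/\max(1,\sup|F|)$, and add $\mathrm P(G^c)$.

(b) Choose $\delta$ with $(1/2-\delta)(p-1)\ge1/2$, and take $b=N^{1/2-\delta}$. Write $F=F'+F''$ with $F'=F1_{\{|F|\le b\}}$. Then

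$$|\eta_t(F')|=|\eta_t(F'')|\le C\mu_t(|F''|)\le Cb^{1-p}\le CN^{-1/2}.$$

Consider the three terms in

$$\Sigma_t(F)=\Sigma_t\big(F'-\eta_t(F')\big)+N\eta_t(F')+\Sigma_t(F'').$$

A constant multiple of $F'-\eta_t(F')$ lies in $\mathcal F_t$, and the first term is bounded by $2Nb$. By Proposition 1, its $p$th moment on $G$ is at most $CN^{p/2}+C(Nb)^pe^{-cN^{2\delta}}\le CN^{p/2}$. The second term is $O(\sqrt N)$.

On $G$, the third term is bounded by $\sum_iZ_i$, where $Z_i$ is the sum of $|F''(X_v)|$ over generation $t$ of family $i$. These variables are independent and identically distributed, with $\mathrm EZ_i\le CN^{-1/2}$ and $\mathrm EZ_i^p\le C$. The Marcinkiewicz–Zygmund inequality gives $\mathrm E(\sum_iZ_i)^p\le CN^{p/2}$, and (7) follows.

Since $p/2>1$, Markov's inequality and the Borel–Cantelli lemma give almost sure convergence.

(c) Always $V_t\subset\{1,\dots,N\}^t$, and (4) is a convex combination. Hence $\mathrm E|\hat\phi_t^N|^q\le N^t\mu_t(|\phi|^q)$. By Hölder's inequality, $G^c$ contributes at most $CN^te^{-cN}$ to (8).

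(d) Use the original propagation as the first attempt at each step. For large $N$ the safeguard is not triggered on $G$, so (7) is unchanged. Off $G$, the estimate is bounded by $N\sup|g_t\phi|/\gamma_t$, so $G^c$ contributes at most $CN^pe^{-cN}$. □

**Proof of Corollary 1.** The first claim follows from Remark 1 and parts (b) and (c), applied to each coordinate.

For a fixed set of resampling times, the filter is Algorithm 1 for the Markov chain of path segments between those times, with product likelihoods. H1 holds for this chain. So does H2, by the argument in Remark 1, since its transition laws are equivalent to Lebesgue measure. Now run all $2^{t-1}$ fixed schedules with the same random numbers. The adaptive filter coincides with one of them, so its error is at most the sum of their absolute errors. □

### A.2 Lemmas

Fix $s$ and $F\in\mathcal F_s$. Put $F_s=F$ and $F_{k-1}=K_kF_k$, so that $F_0$ is a constant. For a node $v$ of generation $k\le s$, let

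$$\Delta_v=F_k(X_v)-F_{k-1}(X_{v^*}),\qquad \sigma_v^2=K_kF_k^2(X_{v^*}).$$

Then $|\Delta_v|\le2b$. Given the states of all nodes other than $v$ and its descendants, $\Delta_v$ has mean zero and variance at most $\sigma_v^2$.

Let $W_i$ be the sum of $\sigma_v^2$ over generations $1,\dots,s$ of family $i$. These sums are independent, $0\le W_i\le db^2$, and $\mathrm EW_i\le d$. The inequality $e^w\le1+2w$ on $[0,1]$ gives $\mathrm Ee^{W_i/(db^2)}\le e^{2/b^2}$. Therefore

$$\mathrm P\Big(\sum_{i\in I}W_i>3d\ell\Big)\le e^{-\ell/b^2}\qquad\text{if }|I|\le\ell. \tag{A.3}$$

We next freeze the normalizing constants. The *free system* on an interval $I$ has *gains* $\lambda\in[0,\Lambda]^{s-1}$ and *initial phases* $u\in[0,1)^{s-1}$. Its alive sets start from $V_1=I$, and a node $v\in V_k$, $k<s$, has

$$n_v=\lfloor S_v^+\rfloor-\lfloor S_v^-\rfloor\le m$$

children, where

$$S_v^-=u_k+\lambda_k\sum_{w\in V_k,\,w<v}g_k(X_w),\qquad S_v^+=S_v^-+\lambda_kg_k(X_v).$$

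With $\{\cdot\}$ denoting the fractional part, its *terminal phases* are $u_k'=\{u_k+\lambda_k\sum_{w\in V_k}g_k(X_w)\}$.

For fixed states, $V_k$ depends only on $u_1,\dots,u_{k-1}$. The map $u\mapsto u'$ thus shifts each coordinate modulo one by a function of the earlier coordinates, and preserves Lebesgue measure. Consequently,

$$\text{if $u$ is uniform and independent of the states, then so is $u'$.} \tag{A.4}$$

The following quantities are defined both for a free system on $I$ and for the descendants of $I$ in the filter. For an alive node $v$ of generation $k\le s$, let $\tau_v^-$ be the sum of $g_s(X_w)$ over the alive nodes $w$ of generation $s$ with $(w_1,\dots,w_k)<v$. Define $\tau_v^+$ in the same way with $\le$. With $\psi(w)=\{w\}-1/2$, put

$$\mathcal R(\alpha,\beta)=\sum_{w\in V_s(I)}\big[\psi(\alpha+\beta\tau_w^-)-\psi(\alpha+\beta\tau_w^+)\big]F(X_w),$$

$$\nu=\sum_{v\text{ alive}}\sigma_v^2\big(\delta_{\tau_v^-}+\delta_{\tau_v^+}\big).$$

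The last sum runs over generations $1,\dots,s$, and $\delta_\tau$ is a point mass. In the filter,

$$R_s(F,I)=\mathcal R(\alpha,\hat\lambda_s), \tag{A.5}$$

where $\alpha$ is the *entering phase* of $I$ at time $s$. This is the fractional part of the number $S^i$ in step 4 just before the descendants of $I$ are reached.

**Lemma 1.** Consider a free system with fixed gains, and fixed numbers $\beta_1,\dots,\beta_r$. Let $(u,\alpha_1,\dots,\alpha_r)$ be uniform on the unit cube and independent of the states. Put

$$\Psi(\tau)=\sum_{a=1}^r\psi(\alpha_a+\beta_a\tau),\qquad Q=\int\Psi^2\,d\nu.$$

Then, for $\ell,\bar Q>0$,

$$\mathrm P\Big(\Big|\sum_{a=1}^r\mathcal R(\alpha_a,\beta_a)\Big|>2\ell+rb,\ Q\le\bar Q\Big)\le4\exp\Big(-\frac{\ell^2}{2\bar Q+2rb\ell/3}\Big).$$

*Proof.* Let $\bar\tau$ be the total likelihood of the alive nodes of generation $s$. Each $F(X_w)$ equals $F_0$ plus the sum of $\Delta_v$ along the line leading to $w$. The alive descendants of a node are consecutive in generation $s$, so telescoping gives

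$$\sum_a\mathcal R(\alpha_a,\beta_a)=F_0\big[\Psi(0)-\Psi(\bar\tau)\big]+\sum_{v\text{ alive}}\Psi(\tau_v^-)\Delta_v-\sum_{v\text{ alive}}\Psi(\tau_v^+)\Delta_v. \tag{A.6}$$

The first term is at most $rb$ in absolute value.

For the first sum, reveal $u$ and the $\alpha_a$. Then reveal the states in the families of $I$ depth first, from left to right, with parents before children. Whether $v$ is alive, and the value of $\tau_v^-$, depend only on $u$, the strict ancestors of $v$, and the branches to the left of $v$. They are known before $X_v$ is revealed. Hence the first sum is a martingale.

For the second sum, put $\alpha_a'=\{\alpha_a+\beta_a\bar\tau\}$. By the argument for (A.4), the vector $(u',\alpha_1',\dots,\alpha_r')$ is uniform and independent of the states. Reveal this vector instead, and traverse the families depth first from right to left, again with parents before children. For $v\in V_k$, $k<s$, we have

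$$\{S_v^+\}=\Big\{u_k'-\lambda_k\sum_{w\in V_k,\,w>v}g_k(X_w)\Big\},\qquad n_v=-\big\lfloor\{S_v^+\}-\lambda_kg_k(X_v)\big\rfloor .$$

By induction along the traversal, $n_v$ is known once $X_v$ is revealed. Whether a node is alive is therefore known before its own state is revealed. The same is true of $\bar\tau-\tau_v^+$, which involves only branches to the right of $v$, and hence of

$$\Psi(\tau_v^+)=\sum_a\psi\big(\alpha_a'-\beta_a(\bar\tau-\tau_v^+)\big).$$

So the second sum is a martingale in this filtration.

Both martingales have increments bounded by $rb$ and total conditional variance at most $Q$. Apply Freedman's inequality to each. □

For $\zeta>0$, let $B_k$ be the event that all of $S^0,\dots,S^N$ in step 4 at time $k$ are farther than $\zeta(N+1)$ from the integers.

**Lemma 2.** We have $\mathrm P(B_k^c)\le2\zeta(N+1)^2$.

On $G_{s-1}\cap B_1\cap\dots\cap B_{s-1}$, the sets $V_1(I),\dots,V_s(I)$ of the filter are reproduced by every free system on $I$ whose gains and initial phases are within $\zeta$ of the $\hat\lambda_k$ and the entering phases.

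On $B_s\cap\{\hat\lambda_s<\infty\}$, changing $\hat\lambda_s$ by at most $\zeta$ changes the right side of (A.5) by at most $\zeta Nb$.

*Proof.* Each of the $N+1$ numbers $\{S^i\}$ is uniform, which gives the first claim. The stated changes move each cumulative sum by at most $\zeta(N+1)$, so no integer part changes. Induction on the generation gives the second claim. For the third, the offspring numbers are unchanged, so the difference is at most $\zeta\sum_wg_s(X_w)|F(X_w)|\le\zeta Nb$. □

The errors propagate through the following identity, valid on $G_s$ for $F\in\mathcal F_{s+1}$:

$$\Sigma_{s+1}(F,I)=\hat\lambda_s\Sigma_s(g_sK_{s+1}F,I)+R_s(K_{s+1}F,I)+M_{s+1}(F,I), \tag{A.7}$$

where

$$M_s(F,I)=\sum_{v\in V_s(I)}\big(F(X_v)-K_sF(X_{v^*})\big).$$

Both $K_{s+1}F$ and $g_sK_{s+1}F$ belong to $\mathcal F_s$. If $\eta_{s+1}(F)=0$, then $\eta_s(g_sK_{s+1}F)=0$. At the first step, $\Sigma_1(F,I)=M_1(F,I)$ when $\eta_1(F)=0$.

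Given the past, $M_s(F,I)$ is a sum of independent centred terms bounded by $2b$. On $G_{s-1}$ its variance is at most $\sum_iW_i$. Freedman's inequality and (A.3) with $\ell=N$ show that

$$M_s(F,I)1_{G_{s-1}}\ \text{has a Gaussian tail, uniformly in }I. \tag{A.8}$$

**Lemma 3.** Assume H1, let $F\in\mathcal F_s$, and take maxima over all intervals $I$.

(i) For $s<t$, the variable $\max_I|R_s(F,I)|1_{G_s}$ has a weak Gaussian tail.

(ii) For $s\le t$ and $\eta_s(F)=0$, so does $\max_I|\Sigma_s(F,I)|1_{G_{s-1}}$.

(iii) $\mathrm P(G_t^c)\le Ce^{-cN}$.

*Proof.* For (i), it suffices to consider the intervals $\{1,\dots,i\}$ and the range $4\le\xi\le\sqrt N/b$. Let $\zeta\le N^{-2}$, and round $\hat\lambda_1,\dots,\hat\lambda_s$ down to multiples of $\zeta$. On $G_s$ there are at most $(1+\Lambda/\zeta)^s$ outcomes.

For each outcome and each $i$, apply Lemma 1 with

$$r=1,\quad u=(U_1,\dots,U_{s-1}),\quad\alpha_1=U_s,\quad\ell=\xi\sqrt N/4,\quad\bar Q=3dN,$$

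and with $\beta_1$ equal to the last rounded value. Here $Q\le\sum_iW_i$ and $2\ell+b+1\le\xi\sqrt N$. By (A.3) and Lemma 2, the probability that one of these errors exceeds $\xi\sqrt N$ on $G_s$ is at most

$$e^{-N/b^2}+2s\zeta(N+1)^2+4N(1+\Lambda/\zeta)^se^{-c_1\xi^2}$$

for some $c_1>0$. The choice $\zeta=N^{-2}e^{-c_1\xi^2/(2s)}$ proves (i).

Part (ii) follows by induction from (A.7), using (i), (A.8) and a union bound over intervals.

Finally, $|\Sigma_s(g_s-z_s)|>z_sN/2$ on $G_{s-1}\setminus G_s$. Apply (ii) with $b=1$ and $\xi=z_s\sqrt N/2$, and sum over $s$, to obtain (iii). □

### A.3 Proof of Proposition 1

**(1) Reductions.** By (A.7), (A.8) and Lemma 3(iii), it remains to show that $R_s(F)1_{G_s}$ has a Gaussian tail for $s<t$ and $F\in\mathcal F_s$.

Suppose first that $g_s$ is constant $\eta_s$-almost everywhere. On $G_s$ all ancestors of a node in $V_s$ have positive likelihood, so almost surely every such node has the same value of $g_s$. Each then has one child, and $R_s(F)=0$.

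Otherwise, for $s\ge2$, H2 provides $\kappa>0$ such that

$$D=\{K_sg_s^2-(K_sg_s)^2\ge\kappa\}$$

has $\pi_{s-1}(D)>0$. Call $v\in V_s$ *active* if $X_{v^*}\in D$. For $s=1$, let $\kappa>0$ be the variance of $g_1$ under $\mu_1$, and call every node of $V_1$ active.

Lemma 3(i) already gives (A.1) for $\xi^2\ge C_0\log N$, if $C_0$ is large enough. Bounded values of $N$ or $\xi$ are absorbed in the constant. We may therefore assume that $N$ is large and

$$2\le\xi\le\sqrt{C_0\log N}. \tag{A.9}$$

Split $\{1,\dots,N\}$ at $\lfloor N/2\rfloor$. Let $I$ be either half and $J$ the other. It is enough to prove

$$\mathrm P\big(G_s,\ R_s(F,I)>\xi\sqrt N+1\big)\le Ce^{-c\xi^2}, \tag{A.10}$$

since this can be applied to both halves and to $\pm F$. Set

$$L=N^{1-\delta},\qquad n=\lceil N^{\delta/2}\rceil,\qquad r=\lceil\log N\rceil,\qquad\zeta=N^{-3}.$$

**(2) A regular event.** Let $\mathcal N$ consist of the first $n$ active nodes of $V_s(J)$, or all of them if there are fewer. Let $\mathcal G$ be generated by $U_1,\dots,U_{s-1}$, the states of generations before $s$, and the states in $V_s\setminus\mathcal N$. Write

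$$\Sigma_s(g_s)=T+Y,\qquad Y=\sum_{v\in\mathcal N}g_s(X_v).$$

Then $T$ is $\mathcal G$-measurable, as are the function $\mathcal R$ and the measure $\nu$ associated with $I$. Given $\mathcal G$, the terms of $Y$ are independent, lie in $[0,1]$, and have variance at least $\kappa$.

Let $A\in\mathcal G$ be the part of $G_{s-1}\cap B_1\cap\dots\cap B_{s-1}$ on which

$$|\mathcal N|=n,\qquad T\ge\frac{N}{2\Lambda},\qquad\sup_\tau\nu([\tau,\tau+L])\le C_1L. \tag{A.11}$$

We claim that $\mathrm P(A^c)\le C/N$ for a suitable $C_1$.

Apply Lemma 3 with $b=1$ and deviation $N^{2/3}$ to the sums $\Sigma_k(g_k-z_k,\cdot)$, $k\le s$. If $s\ge2$, apply it also to the centred version of $g_{s-1}1_D$ and to $R_{s-1}(1_D,\cdot)$. Outside an event of probability $C/N$, the event $G_s$ holds and all these quantities are at most $N^{2/3}$ in absolute value on every interval $I'$. Since $\hat\lambda_k\ge1$, we then have

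$$\Sigma_k(g_k,I')\ge z_k|V_k(I')|-N^{2/3},\qquad |V_{k+1}(I')|\ge\Sigma_k(g_k,I')-1.$$

Induction gives

$$|V_k(I')|\ge\Sigma_k(g_k,I')\ge c|I'|-CN^{2/3},\qquad k\le s. \tag{A.12}$$

For $s\ge2$, the number of active nodes in $V_s(J)$ is

$$\hat\lambda_{s-1}\Sigma_{s-1}(g_{s-1}1_D,J)+R_{s-1}(1_D,J)\ge\eta_{s-1}(g_{s-1}1_D)\,|V_{s-1}(J)|-2N^{2/3}\ge n.$$

For $s=1$ it is $|J|\ge n$. Also $T\ge N/\Lambda-n\ge N/(2\Lambda)$.

Suppose two families both contribute to the mass of $\nu$ in an interval of length $L$. The families between them then have total likelihood at most $L$ at time $s$. By (A.12), all contributors lie among at most $CL$ consecutive families. Family $i$ contributes at most $2W_i$. Hence (A.3) and a union bound give the last condition in (A.11), except with probability $Ne^{-L/b^2}\le Ne^{-N^\delta}$.

Lemma 2 gives $\mathrm P(B_k^c)\le8/N$, and the claim follows.

**(3) Copies of the resampling step.** Round $T$ up to a multiple $\bar T$ of $\zeta$. On $A$, put $\beta=N/(\bar T+Y)$, so that $|\beta-\hat\lambda_s|\le\zeta$. The entering phase $\alpha$ in (A.5) is a shift of $U_s$ modulo one. It is therefore uniform and independent of $(\mathcal G,Y)$. Define

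$$\theta=\mathrm P\big(\mathcal R(\alpha,\beta)>\xi\sqrt N\mid\mathcal G\big)\quad\text{on }A.$$

By Lemma 2 and step (2), the left side of (A.10) is at most

$$C/N+\mathrm E(\theta1_A). \tag{A.13}$$

At every node of generation $s$ in the families of $J$, draw $r$ further states independently from $K_s(X_{v^*},\cdot)$. Let $Y_a$ be the sum of $g_s$ over the $a$th of these states at the nodes of $\mathcal N$, and let $\beta_a=N/(\bar T+Y_a)$. Draw independent uniform variables $\alpha_1,\dots,\alpha_r$. On $A$, given $\mathcal G$, the pairs $(\alpha_a,\beta_a)$ are independent copies of $(\alpha,\beta)$. Put

$$\Gamma_{aa'}=\int\psi(\alpha_a+\beta_a\tau)\,\psi(\alpha_{a'}+\beta_{a'}\tau)\,\nu(d\tau),\qquad Q=\sum_{a,a'}\Gamma_{aa'}.$$

This is the $Q$ of Lemma 1. Since $\nu$ is supported in $[0,N]$, (A.11) gives $\Gamma_{aa}\le CN$.

**(4) The copies are nearly orthogonal.** In this step we work on $A$, and expectations are conditional on $\mathcal G$. We show that

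$$\mathrm E\,\Gamma_{12}^2\le CN^{2-\delta/8}. \tag{A.14}$$

The Fourier series of $\psi$ gives

$$\mathrm E\big[\psi(\alpha+\beta\tau)\psi(\alpha+\beta\tau')\big]=\sum_{l\ge1}\frac{\mathrm E\cos\big(2\pi l\beta(\tau-\tau')\big)}{2\pi^2l^2}.$$

Independence of the copies and the Cauchy–Schwarz inequality now yield

$$\mathrm E\,\Gamma_{12}^2\le\sum_{l\ge1}l^{-2}\iint\varphi_l(\tau-\tau')\,\nu(d\tau)\nu(d\tau'), \tag{A.15}$$

where

$$\varphi_l(\tau)=\big|\mathrm Ee^{2\pi\mathrm il\beta\tau}\big|^2=\mathrm E\cos\big(2\pi l(\beta_1-\beta_2)\tau\big)\in[0,1].$$

Since $N/(2\Lambda)\le\bar T+Y_a\le2N$, we have

$$\frac{|Y_1-Y_2|}{4N}\le|\beta_1-\beta_2|\le\frac{Cn}{N}. \tag{A.16}$$

In particular, $\varphi_l$ has Lipschitz constant at most $Cln/N$. Cover $[0,N]$ by disjoint intervals of length $L$ contained in $[0,2N]$. By (A.11), the double integral in (A.15) is at most

$$C\int_0^{2N}\!\!\int_0^{2N}\varphi_l(\tau-\tau')\,d\tau\,d\tau'+CN^2\min(1,\,l\,nL/N).$$

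By (A.16) and the Berry–Esseen bound, the Lebesgue integral here equals

$$\mathrm E\Big|\int_0^{2N}e^{2\pi\mathrm il(\beta_1-\beta_2)\tau}d\tau\Big|^2\le4N^2\,\mathrm E\min\big(1,|Y_1-Y_2|^{-2}\big)\le CN^2n^{-1/4}.$$

For the last inequality, split according to whether $|Y_1-Y_2|\le n^{1/4}$. Finally, $n^{-1/4}\le N^{-\delta/8}$ and $\min(1,\,l\,nL/N)\le C\sqrt l\,N^{-\delta/4}$. Summing over $l$ proves (A.14).

Now let $A'=A\cap\{\theta\ge N^{-\delta/64}\}$, and let $\mathcal E$ be the event that $\mathcal R(\alpha_a,\beta_a)>\xi\sqrt N$ for all $a\le r$. Its conditional probability is $\theta^r$. The copies remain independent when we also condition on $\mathcal E$. Hence, on $A'$,

$$\mathrm E(Q\mid\mathcal E)\le CrN+r^2\theta^{-2}\,\mathrm E|\Gamma_{12}|\le CrN+Cr^2N^{1-\delta/32}\le C_2rN.$$

Since $Q\ge0$, Markov's inequality gives

$$\theta^r\le2\,\mathrm P(\mathcal E,\ Q\le2C_2rN\mid\mathcal G)\qquad\text{on }A'. \tag{A.17}$$

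**(5) One union bound for all copies.** Round down, to multiples of $\zeta$, the gains $\hat\lambda_1,\dots,\hat\lambda_{s-1}$ and the entering phases of $J$ at these times. Call the results $\bar\lambda$ and $\bar u$. On $A$, the triple $(\bar\lambda,\bar u,\bar T)$ lies in a deterministic set with at most $N^C$ elements.

Fix one element of this set, and make the following two constructions on the whole probability space.

* Run the free system on $J$ with gains $\bar\lambda$ and initial phases $\bar u$. From it and $\bar T$, form $\mathcal N$, $Y_a$ and $\beta_a$ by the rules above. These depend only on the families of $J$ and their additional states.
* Run the free system on $\{1,\dots,N\}$ with gains $\bar\lambda$ and initial phases $U_1,\dots,U_{s-1}$. Its restriction to $I$ is a free system, whose initial phases are either the $U_k$ or the terminal phases of the first half. By (A.4), they are uniform and independent of all states, including the additional ones. From this system, form $\mathcal R$ and $\nu$.

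Condition on the families of $J$ and their additional states. The $\beta_a$ are then fixed, and Lemma 1 applies to the system on $I$. Take $\ell=r\xi\sqrt N/4$ and $\bar Q=2C_2rN$. By (A.9) and $b\le N^{1/2-\delta}$, we have $2\ell+rb\le r\xi\sqrt N$, and $rb\ell\le rN$ for large $N$. So, for the constructed variables,

$$\mathrm P(\mathcal E,\ Q\le2C_2rN)\le4e^{-cr\xi^2}.$$

On the part of $A$ where the rounded triple equals the chosen element, Lemma 2 shows that the constructed variables coincide with those of step (3). Summing over the elements and using (A.17), we obtain

$$\mathrm E(\theta^r1_{A'})\le8N^Ce^{-cr\xi^2}.$$

Since $r\ge\log N$, Jensen's inequality gives

$$\mathrm E(\theta1_A)\le N^{-\delta/64}+\big(8N^Ce^{-cr\xi^2}\big)^{1/r}\le N^{-\delta/64}+Ce^{-c\xi^2}.$$

In the range (A.9), $N^{-1}\le N^{-\delta/64}\le e^{-\delta\xi^2/(64C_0)}$. Thus (A.13) gives (A.10), and Proposition 1 is proved. □

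*The multinomial case of Remark 2.* Given generation $s$, the next generation is independent and identically distributed. The last two terms of (A.7), for the whole population, are then replaced by a sum of $N$ conditionally independent centred variables.

For bounded $F$, Hoeffding's inequality and induction give the bound on $\mathrm P(G_t^c)$ and part (a). Induction also gives $\mathrm E(\Sigma_s(|F|^p)1_{G_{s-1}})\le\Lambda^{s-1}N\mu_s(|F|^p)$, so the conditional Marcinkiewicz–Zygmund inequality yields (b). Parts (c) and (d) follow as before.
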